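# Decentralized Stabilization of Markov Chains at the Vertex-Expansion Rate, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast decentralized density feedback can stabilize the Kolmogorov forward equation of a continuous time Markov chain when agents have no memory or clock, and neither rates nor gains may be large. For every strongly connected directed graph with $M$ vertices and every strictly positive target, we construct a time-invariant law in which each rate depends only on the densities at the two ends of its edge and vanishes at the target. Exit rates are at most one, and the total fluxes into and out of a vertex are 1-Lipschitz in its density. From any initial distribution, the largest relative error at time $t$ is at most $2e^{-\lambda t}$ times its initial value, with $\lambda=c_0\Psi/(\log^3M\,\log(1/\pi_*))$. Here $\Psi$ is the weighted vertex expansion, $\pi_*$ is the smallest target density, and $c_0>0$ is an absolute constant. No control with exit rates at most one, even a centralized time-varying one, satisfies this estimate with $\lambda>20\Psi$. On a chain with $M$ even and uniform target, the construction attains the optimal order $1/M$ in the 2-norm, whereas constant rates are limited to order $1/M^2$. The law is designed offline from the whole graph and the target.

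## I. INTRODUCTION

A large swarm can be allocated among tasks by letting each robot follow a continuous time Markov chain (CTMC) and choosing the transition rates from a mean-field model [2]. Elamvazhuthi, Deshmukh, Kawski and Berman [1] studied rates that depend only on the densities at the endpoints of an edge and vanish at the target. They proved that a linear law with signed rates is locally exponentially stabilizing, and realized it with nonnegative rates on bidirected graphs. Later work obtained polynomial laws and global stabilization on strongly connected graphs [3], [4], [5]. To our knowledge, the best exponent available to this class of laws has not been studied.

The law of [1] moves mass toward less crowded neighbors, so its closed loop is a diffusion. For constant rates, the cost of diffusion is well understood. The fastest mixing time lies between $1/\Psi$ and $1/\Psi^2$ up to logarithms, where $\Psi$ is the vertex expansion [6], [7]. The chain graph is at the slow end of this range [8]. Lifted Markov chains remove the square by giving agents an internal state [9], [10], [11]. For distributed averaging on a chain, differentiable updates with one scalar state per node need quadratic time even if they are nonlinear [12]. These results suggest that feedback without memory might be diffusive as well.

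This paper shows that it need not be. First, we identify two limits: no control with bounded rates has a decay rate above order $\Psi$ in the relative maximum norm, and bounded-gain laws that only level differences are diffusive on the chain. Second, for every strongly connected graph and strictly positive target, we construct a decentralized law of unit gain that meets the first limit up to logarithms. Decay rates are measured with the prefactor fixed at 2. This prevents the swarm from crowding into bottlenecks; without such a restriction, schemes with a clock can mix in diameter time [11].

The construction uses information that an averaging algorithm lacks: each edge knows how far its endpoints are from their targets. We divide the range of this error into thin bands and assign a different network flow to each band, so that the density itself selects a direction of travel. Several ingredients are borrowed. The flows come from the cut-matching game [13], and Lemma IV.4 adapts the entropy argument of [14] to weighted directed graphs (see also [15]). The flux within a band is of cell-transmission type [16]. Transport by levels and our comparison inequality come from scalar conservation laws [17], [18], [19]. The feedback law and its decay estimate are the contribution of this paper.

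## II. NOTATION

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected directed graph with $M\ge2$ vertices and no loops. Quantities indexed by a pair $ij$ are zero unless $(i,j)\in\mathcal E$. The closed simplex of probability vectors is $\mathcal P(\mathcal V)$. We write $\log$ for the logarithm to base 2, and $s_\pm=\max\{\pm s,0\}$.

The target $\pi\in\mathcal P(\mathcal V)$ is strictly positive, and $\pi_*=\min_i\pi_i$. For a vector $\alpha$ and a set $S\subseteq\mathcal V$, let $\alpha(S)=\sum_{i\in S}\alpha_i$ and $\bar\pi(S)=\min\{\pi(S),\pi(S^c)\}$. Means and norms are weighted by the target:
$$\langle f\rangle=\sum_i\pi_if_i,\qquad \|f\|_p=\langle|f|^p\rangle^{1/p},\qquad \|f\|_\infty=\max_i|f_i|.$$

A *separation* is a partition $\mathcal V=A\cup Z\cup B$ with $Z\ne\emptyset$ and no edge from $A$ to $B$. The sets $A$ and $B$ may be empty. The *vertex expansion* is
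$$\Psi=\min_{\text{separations}}\frac{\pi(Z)}{\pi(Z)+\min\{\pi(A),\pi(B)\}}.$$
Thus $\pi_*\le\Psi\le1$.

## III. PROBLEM FORMULATION

An agent at $i$ switches to $j$ at rate $u_{ij}(t)$. The mean-field model is
$$\dot x_i=\sum_ju_{ji}x_j-\sum_ju_{ij}x_i,\qquad x(0)\in\mathcal P(\mathcal V).\tag{1}$$
A measurable input is *admissible* if $u_{ij}\ge0$ and $\sum_ju_{ij}\le1$ for all $i$. This normalization fixes the unit of time. We describe the state by its relative error $y_i=x_i/\pi_i-1$, so that $\mathcal P(\mathcal V)$ corresponds to $y\ge-1$, $\langle y\rangle=0$.

**Definition III.1.** A *control scheme* assigns an admissible input to each initial distribution. It has *decay rate* $\lambda>0$ in $\|\cdot\|_p$ if
$$\|y(t)\|_p\le2e^{-\lambda t}\|y(0)\|_p\quad\text{for all }t\ge0,\ x(0)\in\mathcal P(\mathcal V).\tag{2}$$

**Definition III.2.** A *unit-gain law* is a feedback $u_{ij}=k_{ij}(x_i,x_j)$, with Lipschitz maps $k_{ij}:[0,\infty)^2\to[0,\infty)$ and fluxes $J_{ij}=x_ik_{ij}$, such that:

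- (a) $\sum_jk_{ij}\le1$ and $k_{ij}(\pi_i,\pi_j)=0$;
- (b) $J_{ij}$ is nondecreasing in $x_i$ and nonincreasing in $x_j$;
- (c) the outflow $\sum_jJ_{ij}$ and the inflow $\sum_jJ_{ji}$ are each 1-Lipschitz in $x_i$.

The information structure and the vanishing at the target are those of [1]. Conditions (b) and (c) prevent a law from amplifying small changes in density. They also allow it to be sampled with a period independent of the graph.

**Problem III.3.** Given $\mathcal G$ and $\pi$, determine how large the decay rate of a unit-gain law can be, and compare it with that of an arbitrary control scheme.

## IV. ANALYSIS

### A. Limits on the Decay Rate

**Proposition IV.1.** *If a control scheme has decay rate $\lambda$ in $\|\cdot\|_\infty$, then $\lambda\le20\Psi$.*

*Proof.* Let $t_0=(\ln4)/\lambda$. If $\|y(0)\|_\infty=1$, then $x(t)\le3\pi$ for all $t$, and $\|y(t_0)\|_\infty\le1/2$.

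Suppose that $\Psi\le1/4$. Take a minimizing separation and put $m=\min\{\pi(A),\pi(B)\}$. Let $y(0)$ equal $m/\pi(A)$ on $A$, zero on $Z$, and $-m/\pi(B)$ on $B$. If $m=\pi(B)$, then $B$ gains mass at least $m/2$ by time $t_0$. If $m=\pi(A)$, the excess mass in $A\cup Z$ falls from $m$ to at most $(m+\pi(Z))/2$. In either case $B$ gains at least
$$\frac{m-\pi(Z)}2=\frac{\pi(Z)}2\Big(\frac1\Psi-2\Big)\ge\frac{\pi(Z)}{4\Psi}.$$
Mass enters $B$ only from $Z$, with flux at most $3\pi(Z)$. Hence $t_0\ge1/(12\Psi)$ and $\lambda\le17\Psi$.

Suppose that $\Psi>1/4$. Choose $i$ with $\pi_i\le1/2$. Let $y_i(0)=1$, and let all other coordinates equal $-\pi_i/(1-\pi_i)$. Since $\dot x_i\ge-x_i$, we have $2e^{-t_0}\le3/2$. Thus $\lambda\le\ln4/\ln(4/3)<5<20\Psi$. ∎

On the chain with uniform target, $\Psi$ has order $1/M$. Laws that only level differences fall well short of this.

**Proposition IV.2.** *Let $\mathcal G$ be the bidirected chain $1,\dots,M$ with uniform target. Suppose that, along each solution with $\|y(0)\|_\infty\le1$, the net flux from $i$ to $i+1$ has the form $a_i(t)(x_i-x_{i+1})$ with $0\le a_i\le g$. Then any decay rate in $\|\cdot\|_p$, $2\le p\le\infty$, is at most $48g/(M^2-1)$.*

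*Proof.* Put $\xi_i=i-(M+1)/2$ and $y(0)=\xi/M$. The differences $d_i=y_{i+1}-y_i$ satisfy
$$\dot d_i=a_{i+1}d_{i+1}-2a_id_i+a_{i-1}d_{i-1},\qquad a_0=a_M=0,$$
so they remain nonnegative. Then $y_1$ is nondecreasing and $y_M$ is nonincreasing, and
$$\frac d{dt}\sum_i\xi_iy_i=-\sum_ia_id_i\ge-g.$$
The sum $\sum_i\xi_iy_i$ starts at $(M^2-1)/12$. Since $\|y(0)\|_\infty\le\sqrt3\|y(0)\|_2$, estimate (2) gives $\|y(2/\lambda)\|_2\le\frac12\|y(0)\|_2$. By the Cauchy–Schwarz inequality, the sum has at least halved by then. Hence $2g/\lambda\ge(M^2-1)/24$. ∎

With $g=2$, this covers admissible constant rates that preserve $\pi$, and every unit-gain law whose net flux vanishes between equal densities. It also covers the law of [1], rescaled so that $a_i=1$ at the target. To reach order $1/M$, a law of this form needs a gain of order $M$.

### B. Channels

The feedback will be assembled from a short list of static flows.

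**Definition IV.3.** A *channel of strength* $\psi\in(0,1]$ consists of vectors $0\le\alpha,\beta\le\pi$ and edge weights $c_{ij}\ge0$ with acyclic support, such that
$$\tau_i:=\psi\alpha_i+\sum_jc_{ji}=\psi\beta_i+\sum_jc_{ij}\le\pi_i\quad\text{for all }i.\tag{3}$$
We call it a channel from $\alpha$ to $\beta$.

For $S\subseteq\mathcal V$, let $\sigma_i^S\in[0,1]$ be the fraction of the flow through $i$ that originates in $S$. It is defined in topological order by
$$\tau_i\sigma_i^S=\psi\alpha_i\mathbf 1_S(i)+\sum_jc_{ji}\sigma_j^S,$$
with $\sigma_i^S=0$ if $\tau_i=0$. It is additive in $S$, and $\sigma_i^{\mathcal V}=1$ whenever $\tau_i>0$. By (3),
$$\sum_jc_{ji}\sigma_j^S-\sum_jc_{ij}\sigma_i^S=\psi\big(\beta_i\sigma_i^S-\alpha_i\mathbf 1_S(i)\big).\tag{4}$$

The *plan* of the channel is the measure on $\mathcal V\times\mathcal V$ given by $\Gamma(S,U)=\sum_{i\in U}\beta_i\sigma_i^S$. Its second marginal is $\beta$. Summing (4) over $i$ shows that its first marginal is $\alpha$.

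For $0<\gamma\le1$, we call a list of channels with plans $\Gamma_1,\dots,\Gamma_L$ *$\gamma$-mixing* if
$$\max_l\Gamma_l(S,S^c)\ge\gamma\,\bar\pi(S)\quad\text{for all }S\subseteq\mathcal V.$$

**Lemma IV.4.** *There is a list of $L\le18\log M$ channels of strength $\Psi$ that is $\gamma$-mixing with $\gamma=1/(128L)$.*

*Proof.* We first show that a channel of strength $\Psi$ joins any two vectors $0\le\alpha,\beta\le\pi$ of equal mass. Replace each vertex $i$ by an arc $i^-\to i^+$ of capacity $\pi_i$, and each edge $(i,j)$ by an arc $i^+\to j^-$ of infinite capacity. Join a source to $i^-$ with capacity $\Psi\alpha_i$, and join $i^+$ to a sink with capacity $\Psi\beta_i$.

Consider a cut of finite capacity. Let $A$ consist of the vertices with both copies on the source side, let $B$ consist of those with $i^-$ on the sink side, and let $Z$ be the rest. There is no edge from $A$ to $B$. Therefore
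$$\pi(Z)\ge\Psi\min\{\alpha(A\cup Z),\beta(B\cup Z)\}.$$
This also holds when $Z=\emptyset$, because then $A$ or $B$ is empty. The cut has capacity at least $\Psi\alpha(B)+\pi(Z)+\Psi\beta(A)\ge\Psi\alpha(\mathcal V)$. The max-flow min-cut theorem gives (3), and cancelling cycles makes the support acyclic.

We now build the list in rounds. A *round on $S$*, where $\pi(S)\le1/2$, takes
$$\alpha=\pi\mathbf 1_S,\qquad\beta=\frac{\pi(S)}{\pi(S^c)}\,\pi\mathbf 1_{S^c},$$
and adds one channel from $\alpha$ to $\beta$ and one from $\beta$ to $\alpha$. For the current list, put $\kappa(U)=\sum_l\Gamma_l(U,U^c)$. This set function is subadditive. Also $\kappa(U)=\kappa(U^c)$, because $\sum_l\Gamma_l$ has equal marginals.

Start with the empty list. As long as some $S$ satisfies
$$1/4\le\pi(S)\le1/2,\qquad\kappa(S)<1/64,\tag{5}$$
perform a round on such a set.

To count these rounds, define a Markov chain $Y_0,Y_1,\dots$ as follows. If round $k$ adds plans $\Gamma,\Gamma'$, then $(Y_{k-1},Y_k)$ has joint law
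$$\tfrac12(\Gamma+\Gamma')+\operatorname{diag}\big(\pi-\tfrac12\alpha-\tfrac12\beta\big).$$
Both marginals equal $\pi$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, in bits.

Suppose that round $k+1$ is on $S$, and put $\chi=\mathbf 1_S(Y_k)$. A union bound over the first $k$ steps gives $\mathbb P(\chi\ne\mathbf 1_S(Y_0))\le\kappa(S)<1/64$. Hence $\mathsf H(\chi\mid Y_0)$ is at most the binary entropy of $1/64$, which is less than $1/8$. Given $Y_{k+1}=j\in S$, the bit $\chi$ is unbiased, so $\mathsf H(\chi\mid Y_{k+1})\ge1/4$. By the Markov property,
$$\begin{aligned}\mathsf I(Y_0;Y_k)-\mathsf I(Y_0;Y_{k+1})&=\mathsf I(Y_0;Y_k\mid Y_{k+1})\\&\ge\mathsf H(\chi\mid Y_{k+1})-\mathsf H(\chi\mid Y_0)\ge1/8.\end{aligned}$$
Since $\mathsf I(Y_0;Y_0)\le\log M$, the process stops after at most $8\log M$ rounds.

One more round handles small sets. Let $T$ minimize $\kappa(T)-\pi(T)/64$ subject to $\pi(T)\le1/2$. Comparison with the empty set gives $\kappa(T)\le1/128$. As no set satisfies (5), we have $\pi(T)<1/4$. If $\pi(S)<1/4$, minimality gives
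$$\kappa(S)+\kappa(T)\ge\kappa(S\cup T)\ge\kappa(T)+\pi(S\setminus T)/64.$$
Perform a round on $T$. Its first plan satisfies $\Gamma(S,S^c)\ge\alpha(S)-\beta(S)\ge\pi(S\cap T)-\pi(S\setminus T)$. With $\kappa$ evaluated before this round, we obtain
$$\pi(S)\le\Gamma(S,S^c)+128\,\kappa(S).$$
Sets with $1/4\le\pi(S)\le1/2$ already have $\kappa(S)\ge1/64$. By symmetry, the final list satisfies $\sum_l\Gamma_l(S,S^c)\ge\bar\pi(S)/128$ for every $S$. Its length is at most $16\log M+2\le18\log M$. ∎

### C. Stabilization

Fix a $\gamma$-mixing list of $L$ channels of strength $\psi$, and a real number $P\ge2$. Put
$$\epsilon=\frac{\gamma}{20P},\qquad\rho=1+\epsilon.$$
Cover $[-1,\infty)\setminus\{0\}$ by the *cells* $[\rho^r,\rho^{r+1}]$, $r\in\mathbb Z$, and $[-\rho^{r+1},-\rho^r]$, $r\le-1$. For a cell $I=[a,b]$, write
$$H=(b-a)/3,\qquad a'=a+H,\qquad b'=b-H.$$
The outer thirds $[a,a']$ and $[b',b]$ are its *buffers*. Divide the middle third into $L$ *bands* of height $H/L$, and assign channel $l$ to the $l$-th band.

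For a band $K=[\mu,\mu+h_K]$, let $c^K$ be the weights of its channel, and let $m_K(s)=\min\{(s-\mu)_+,h_K\}$. Define
$$J_{ij}=\sum_Kc^K_{ij}\min\{m_K(y_i),\,h_K-m_K(y_j)\},\qquad k_{ij}=\frac{J_{ij}}{x_i},\tag{6}$$
with $k_{ij}=0$ when $x_i=0$. In each band, the flux is limited by the content at the source and the free room at the destination.

**Proposition IV.5.** *Equation (6) defines a unit-gain law. For $2\le p\le P$, its closed-loop solutions in $\mathcal P(\mathcal V)$ satisfy*
$$\|y(t)\|_p\le1.1\,e^{-\lambda t}\|y(0)\|_p,\qquad\lambda=\frac{\gamma^2\psi}{16800\,PL}.\tag{7}$$
*The same estimate holds at times $t=n\delta$ for the Euler iterates with any step $0<\delta\le1/2$.*

The idea is as follows. If a level set of $y$ stays in place, some channel drains it at a rate proportional to $\psi$. The buffers ensure that it cannot change much without dissipation either. Two lemmas make this precise.

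Let $F_i(y)=\sum_jJ_{ji}-\sum_jJ_{ij}$ be the net inflow. Fix $0<\delta\le1/2$ and define the Euler map by $(\Phi y)_i=y_i+\delta F_i(y)/\pi_i$. We consider $\Phi$ on all of $[-1,\infty)^{\mathcal V}$, since the profiles used for comparison need not have mean zero.

**Lemma IV.6.** *The law (6) is a unit-gain law. The map $\Phi$ preserves $[-1,\infty)^{\mathcal V}$ and the mean, and is nonexpansive in $\|\cdot\|_1$. For all $y,s\in[-1,\infty)^{\mathcal V}$,*
$$\langle(\Phi y-s)_+\rangle\le\langle(y-s)_+\rangle+\delta\sum_{i:\,(\Phi y)_i>s_i}F_i(s).\tag{8}$$

*Proof.* The bands have disjoint interiors, so (3) gives
$$\sum_jJ_{ij}\le\pi_i\sum_Km_K(y_i)\le\pi_i(1+y_i)=x_i.$$
At $y=0$, every positive band has $m_K=0$ and every negative band has $m_K=h_K$. All fluxes therefore vanish there. This proves (a), and (b) is immediate.

Raising $x_i$ by $\pi_i\zeta$ raises the numbers $m_K(y_i)$ by a total of at most $\zeta$. By (3), the inflow and outflow each change by at most $\pi_i\zeta$, which is (c). The flux $J_{ij}$ vanishes while $y_i$ is in the lowest buffer, so $k_{ij}$ is Lipschitz.

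The function $F_i$ is nondecreasing in $x_j$ for $j\ne i$, and is 2-Lipschitz in $x_i$. Hence $\Phi$ preserves order. It preserves the mean because $\sum_iF_i=0$, and it preserves the domain because $F_i\ge-x_i$. As in [17],
$$\langle(\Phi y-\Phi s)_+\rangle\le\langle\Phi(\max\{y,s\})-\Phi s\rangle=\langle(y-s)_+\rangle.$$
This gives nonexpansiveness. It also gives (8), by the coordinatewise inequality
$$(\Phi y-s)_+\le(\Phi y-\Phi s)_++\mathbf 1_{\{\Phi y>s\}}(\Phi s-s).\qquad∎$$

A band lying above all coordinates of a profile $s$, or below all of them, contributes nothing to (6). Thus $F(s)=0$ whenever all coordinates of $s$ lie in one buffer. For such $s$, the quantity $\langle(y^n-s)_+\rangle$ is nonincreasing along $y^n=\Phi^ny^0$.

In particular, $E_\mu(y^n):=\langle(y^n-\mu)_+\rangle$ is nonincreasing for $\mu=a'$ and $\mu=b'$ in each cell. Put
$$n_*=\Big\lceil\frac{4L}{\psi\delta}\Big\rceil,\qquad\Delta_\mu=E_\mu(y^0)-E_\mu(y^{n_*}).$$

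**Lemma IV.7.** *For a cell $I=[a,b]$, let $S_I=\{y^0\ge b\}$ and $O_I=\{a<y^0<b\}$. Then*
$$\gamma\,\bar\pi(S_I)\le2\pi(O_I)+\frac2H(\Delta_{a'}+\Delta_{b'}).\tag{9}$$

*Proof.* Write $S=S_I$, $R=\{y^0\le a\}$, and $\eta=\pi(O_I)+(\Delta_{a'}+\Delta_{b'})/H$. Let $0\le n\le n_*$.

We first bound the movement of the level sets. Take $s=a$ on $R$ and $s=a'$ elsewhere. Then
$$\langle(y^n-s)_+\rangle=E_{a'}(y^n)+\sum_{i\in R}\pi_i\min\{(y_i^n-a)_+,H\}.$$
The left side is nonincreasing, and the sum is zero at $n=0$. Hence
$$H\,\pi(R\cap\{y^n\ge a'\})\le\Delta_{a'}.$$
Next take $s=b$ on $S$ and $s=b'$ elsewhere. Then
$$\langle(y^n-s)_+\rangle=E_{b'}(y^n)-\sum_{i\in S}\pi_i\min\{(y_i^n-b')_+,H\}.$$
The left side is again nonincreasing, and the sum equals $H\pi(S)$ at $n=0$. Hence
$$H\,\pi(S\cap\{y^n\le b'\})\le\Delta_{b'}.$$
Consequently the set
$$X_n=O_I\cup(R\cap\{y^n\ge a'\})\cup(S\cap\{y^n\le b'\})$$
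has $\pi(X_n)\le\eta$. Outside $X_n$, both $y^0$ and $y^n$ are above $b'$ on $S$ and below $a'$ on $S^c$.

Now fix any channel in the list. Let $\Gamma$ be its plan, and let $[\mu,\mu+h]$ be its band in $I$, where $h=H/L$. It suffices to prove that $\Gamma(S,S^c)\le2\eta$, and we may assume that $\Gamma(S,S^c)>\eta$. Use the profile
$$s_i=\mu+\frac h2\sigma_i^S.$$
Only this band contributes to the fluxes at $s$. Since $0\le\sigma^S\le1$, these fluxes are $J_{ij}=\frac h2c_{ij}\sigma_i^S$. By (4), every set $U$ satisfies
$$\sum_{i\in U}F_i(s)=\frac{h\psi}2\big[\Gamma(S,U)-\alpha(S\cap U)\big]\le\frac{h\psi}2\big[\pi(S\triangle U)-\Gamma(S,S^c)\big].$$
Here we used $\Gamma(S,U)\le\Gamma(S,S)+\pi(U\setminus S)$ and $\alpha(S\cap U)\ge\alpha(S)-\pi(S\setminus U)$.

For $U=\{y^n>s\}$ we have $S\triangle U\subseteq X_n$. Summing (8) over $n_*$ steps gives
$$\langle(y^0-s)_+\rangle-\langle(y^{n_*}-s)_+\rangle\ge2H\big[\Gamma(S,S^c)-\eta\big].\tag{10}$$
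On the other hand,
$$(y-s)_+=(y-b')_++\min\{(y-s)_+,\,b'-s\}.$$
The last term lies in $[0,H]$. Outside $X_{n_*}$ it has the same value for $y^0$ and $y^{n_*}$. The left side of (10) is therefore at most $\Delta_{b'}+H\eta\le2H\eta$. Thus $\Gamma(S,S^c)\le2\eta$. ∎

*Proof of Proposition IV.5.* We sum (9) over the cells to obtain a Lyapunov inequality. Let $\langle y^0\rangle=0$ and $2\le p\le P$. Since $p\epsilon\le\gamma/20$,
$$\theta:=\rho^p-1\le\gamma/18,\qquad\rho^{2p}\le e^{1/10}.$$
Put $\varphi(s)=|s|^p\operatorname{sgn}s$. Give the cell $I=[a,b]$ the weight $\omega_I=\varphi(b)-\varphi(a)$. Define $W(y)=\langle w(y)\rangle$, where
$$w(s)=\sum_{I\subset(0,\infty)}\frac{\omega_I}{H_I}\big[(|s|-a_I')_++(|s|-b_I')_+\big].$$
For $I=[\rho^r,\rho^{r+1}]$, the coefficient $\omega_I/H_I$ equals $3\theta\rho^{r(p-1)}/\epsilon$. Hence the series converges and $w(\rho s)=\rho^pw(s)$. Moreover,
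$$0<w(1)\le\frac{6\theta}\epsilon\sum_{r\le-1}\rho^{r(p-1)}(1-\rho^r)=\frac{6\rho^{p-1}}{\rho^{p-1}-1}\le\frac{12\rho^p}{p\epsilon}.$$
Since $w$ is nondecreasing in $|s|$, it follows that
$$\rho^{-p}w(1)\|y\|_p^p\le W(y)\le\rho^pw(1)\|y\|_p^p\le\frac{14}{p\epsilon}\|y\|_p^p.\tag{11}$$

For $\mu>0$ and $\langle y\rangle=0$, we have $\langle(|y|-\mu)_+\rangle=E_\mu(y)+E_{-\mu}(y)-\mu$. If $\mu\ge1$, the last two terms cancel because $y\ge-1$. Therefore $W(y^n)$ is nonincreasing, and
$$W(y^0)-W(y^{n_*})=\sum_I\frac{\omega_I}{H_I}\big(\Delta_{a_I'}+\Delta_{b_I'}\big),\tag{12}$$
where the sum now runs over cells of both signs.

Each vertex belongs to at most one set $O_I$, and for that cell $\omega_I\le\theta|y_i^0|^p$. Thus
$$\sum_I\omega_I\pi(O_I)\le\theta\|y^0\|_p^p.\tag{13}$$

To bound the left side of (9) from below, let $\nu$ be a median of $y^0$ under $\pi$. Splitting the integral at $\nu$ gives
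$$Q:=\int_{-1}^\infty\bar\pi(\{y^0>\mu\})\,d\varphi(\mu)=\langle|\varphi(y^0)-\varphi(\nu)|\rangle.$$
Suppose that $\nu\ge0$; the other case is symmetric. Then $\langle y^0_-\rangle=\langle y^0_+\rangle\ge\nu/2$, and $y^0_-$ is supported on a set of measure at most $1/2$. Hölder's inequality gives $\nu^p\le2\langle(y^0_-)^p\rangle\le2Q$. Hence $\|y^0\|_p^p\le Q+\nu^p\le3Q$.

For $\mu$ in the interior of $I$, the sets $\{y^0>\mu\}$ and $S_I$ differ only within $O_I$. Together with (13), this yields
$$\sum_I\omega_I\bar\pi(S_I)\ge\Big(\frac13-\theta\Big)\|y^0\|_p^p.\tag{14}$$

Multiply (9) by $\omega_I$ and sum. By (11)–(14) and $\gamma\le1$,
$$W(y^0)-W(y^{n_*})\ge\frac12\Big(\frac\gamma3-3\theta\Big)\|y^0\|_p^p\ge\frac\gamma{12}\|y^0\|_p^p\ge qW(y^0),$$
where $q=\gamma p\epsilon/168\le1/3360$.

We iterate this inequality, using $n_*\delta\le5L/\psi$ and the monotonicity of $W$. With (11), the result is
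$$\|y^n\|_p^p\le\rho^{2p}e^q\exp\Big(-\frac{q\psi}{5L}\,n\delta\Big)\|y^0\|_p^p.$$
Now $(\rho^{2p}e^q)^{1/p}\le1.1$ and $q\psi/(5Lp)=\lambda$, so (7) holds for the Euler iterates. The closed-loop vector field is Lipschitz. Letting $\delta\to0$ therefore proves (7) in continuous time. ∎

We can now answer Problem III.3.

**Theorem IV.8.** *There is an absolute constant $c_0>0$ such that the following hold for every strongly connected graph with $M\ge2$ and every strictly positive target.*

1. *There is a unit-gain law that has decay rate*
$$\lambda=\frac{c_0\Psi}{\log^3M\,\log(1/\pi_*)}$$
*in all the norms $\|\cdot\|_p$, $2\le p\le\infty$. No control scheme has a decay rate above $20\Psi$ in $\|\cdot\|_\infty$.*
2. *There is a unit-gain law that has decay rate $c_0\Psi/\log^3M$ in $\|\cdot\|_2$.*

*Proof.* Apply Proposition IV.5 to the channels of Lemma IV.4. The resulting exponent is at least an absolute constant times $\Psi/(P\log^3M)$. Taking $P=2$ proves the second statement.

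For the first, take $P=2\log(1/\pi_*)\ge2$. For $p>P$ we have
$$\|f\|_P\le\|f\|_p\le\pi_*^{-1/P}\|f\|_P=\sqrt2\,\|f\|_P.$$
Since $1.1\sqrt2<2$, estimate (2) holds for these $p$ as well. The upper bound is Proposition IV.1. ∎

For the uniform target, $\Psi\ge1/M$. Every strongly connected graph therefore admits a unit-gain law with decay rate at least $c_0/(M\log^4M)$ for this target.

## V. CONTROLLER DESIGN AND FINITE SWARMS

The offline design requires $O(\log M)$ maximum flows. It also requires $\Psi$ and the sets chosen in Lemma IV.4, and we do not claim that these can be found in polynomial time. Online, an edge needs only its $L$ channel weights, the number $\rho$, and the target and current densities at its endpoints.

The bands accumulate at the target, so a finite swarm cannot resolve all of them. However, nonexpansiveness prevents sampling errors from being amplified. Consider $N$ agents with empirical distribution $\hat x^n$. At each step, every agent at $i$ independently moves to $j$ with probability $\frac12k_{ij}(\hat x_i^n,\hat x_j^n)$, and otherwise stays.

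**Proposition V.1.** *For the law (6), with $\lambda$ as in (7), every initial configuration and all integers $n\ge r\ge0$ satisfy*
$$\mathbb E\sum_i|\hat x_i^n-\pi_i|\le\frac{2e^{-\lambda r/2}}{\sqrt{\pi_*}}+r\sqrt{\frac MN}.$$

*Proof.* Take $\delta=1/2$, and let $\hat y^n$ be the relative error of $\hat x^n$. Given the current configuration, $\hat y^{n+1}$ has mean $\Phi\hat y^n$. Each new vertex count is a sum of independent Bernoulli variables, so its variance is at most its mean. The Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat y^{n+1}-\Phi\hat y^n\|_1\le\sqrt{M/N}.$$
By Lemma IV.6, $\mathbb E\|\hat y^n-\Phi^r\hat y^{n-r}\|_1\le r\sqrt{M/N}$. Apply (7) to $\Phi^r\hat y^{n-r}$, using $\|y\|_1\le\|y\|_2\le\pi_*^{-1/2}$ on the simplex. ∎

## VI. CHAIN AND GRID GRAPHS

The simulations in [1] use a chain and a square grid. For these families, with even side length, the channels are explicit and the logarithms disappear in the 2-norm.

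**Theorem VI.1.** *Let $\mathcal G$ be the bidirected grid $\{1,\dots,D\}^d$, with $D$ even and uniform target. Some unit-gain law has decay rate $c_1/(d^3D)$ in $\|\cdot\|_2$, where $c_1>0$ is an absolute constant. No control scheme has a decay rate above $12/D$ in this norm.*

*Proof.* We use one channel for each axis and each direction along it, so $L=2d$. On every line parallel to the axis, let $\alpha$ be the restriction of $\pi$ to the first half, and $\beta$ its restriction to the second half. Give the edge from position $r$ to position $r+1$ the weight $\psi\min\{r,D-r\}/M$, where $\psi=2/D$. Then (3) holds.

Fix a set $S$ and a line. Let $f$ and $g$ be the fractions of its two halves that lie in $S$. All flow on the line crosses the middle edge, so $\sigma^S=f$ on the second half. The line therefore contributes
$$\frac D{2M}\big[f(1-g)+g(1-f)\big]\ge\frac DM\cdot\frac{f+g}2\Big(1-\frac{f+g}2\Big)$$
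to the sum of $\Gamma(S,S^c)$ over the two directions. The right side is the measure of the line times the variance of $\mathbf 1_S$ on it.

Under a product measure, the variance is at most the sum of the expected variances along the coordinates (the Efron–Stein inequality). Hence
$$\sum_l\Gamma_l(S,S^c)\ge\pi(S)\pi(S^c)\ge\bar\pi(S)/2.$$
The list is $\gamma$-mixing with $\gamma=1/(4d)$. Proposition IV.5 with $P=2$ gives the stated rate.

For the upper bound, let $\xi$ be the first coordinate minus $(D+1)/2$, and take $y(0)=\operatorname{sgn}\xi$. Then $\|y(0)\|_2=1$ and $\langle\xi y(0)\rangle=D/4$. Each jump changes $\xi$ by at most one, so $|\frac d{dt}\langle\xi y\rangle|\le1$. At time $2/\lambda$, estimate (2) gives
$$\langle\xi y\rangle\le2e^{-2}\|\xi\|_2\le2e^{-2}D/\sqrt{12}<D/12.$$
Thus $2/\lambda\ge D/6$. ∎

For $d=1$, two channels suffice: one carries mass to the right and the other to the left. Alternating them across the bands gives the optimal order $1/M$, compared with order $1/M^2$ for the bounded-gain laws of Proposition IV.2.

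## VII. CONCLUSION

For strongly connected graphs and strictly positive targets, memoryless decentralized feedback of unit gain matches the best admissible control within a factor $O(\log^3M\,\log(1/\pi_*))$. The comparison is made in the relative maximum norm with prefactor 2. The law is globally stabilizing, vanishes at the target, and can be sampled with period $1/2$.

These results concern scaling with the size of the graph. The constants obtained here are very small, and we claim no practical advantage on small graphs. The law also needs correctly normalized densities, and hence the size of the swarm. It remains open whether the logarithmic loss is necessary, and whether comparable laws can be designed from local knowledge of the graph.
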